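# The Computational Value of Randomization in Robust Price Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust pricing problem is called randomization-proof if no lottery over price vectors guarantees more revenue than the best single price vector. This is useful to a firm only if it can find that vector. We ask what randomization is worth to a firm that must choose its prices in polynomial time. We study log-log demand with a convex uncertainty set, where no product's revenue varies by more than a factor $e^{2\ell}$ over the allowed prices. Unless NP ⊆ BPP, the best approximation ratio for deterministic robust pricing is exactly $\cosh\ell$, for every $\ell>0$. The lower bound holds on randomization-proof instances in which a coin toss between two fixed price vectors is optimal. For randomized robust pricing, the best ratio is strictly smaller for every $\ell$. It is $\Theta(\ell/\log\ell)$ for substitutes, where the deterministic ratio is still $\cosh\ell$. In general it is $\Theta(e^\ell/\ell^2)$, with leading constant $\pi/e$ under the Unique Games Conjecture. We also treat semi-log demand.

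## 1. Introduction

A firm that prices many products relies on an estimated demand model, and the estimate may be wrong. Robust price optimization guards against this by maximizing the smallest revenue over a set of plausible models. In the deterministic version (DRPO), the firm selects one price vector. In the randomized version (RRPO), introduced by Guan and Mišić (2023), it selects a distribution over price vectors.

Guan and Mišić measure the benefit of randomization by comparing the two optimal values, and call an instance *randomization-proof* when the values agree. Their experiments hint at a second benefit. On log-log instances with 20 products and a convex uncertainty set, RRPO was solved in under a minute on average, while DRPO usually exhausted a 20-minute limit. This could reflect the formulations and the solver, or it could reflect the problems themselves.

In this paper, we ask: *how much revenue does a firm with limited computation lose by refusing to randomize, and can it lose anything on a randomization-proof instance?* Our answers depend on one number, the *sensitivity* $\ell$, which bounds each product's total absolute revenue elasticity, weighted by the price ranges. They do not depend on the number of products. The best polynomial-time approximation ratios are as follows.

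| | Substitutes | Arbitrary cross-price effects |
|---|---|---|
| DRPO | $\cosh\ell$ | $\cosh\ell$ |
| RRPO and nominal pricing | $\Theta(\ell/\log\ell)$ | $\Theta(e^\ell/\ell^2)$ |

Our contributions are the following.

1. **The exact threshold for deterministic pricing.** We give a concave relaxation that yields one price vector within a factor $\cosh\ell$ of the *randomized* optimum. Beating this factor is NP-hard, even against the *deterministic* optimum.

2. **A benefit of randomization on randomization-proof instances.** Our hard instances consist of pairs of substitutes with known elasticities, and their RRPO problem is solved by a coin toss. The factor $\cosh\ell$ is the largest gain that randomization can ever bring. Thus all of that gain can arise for purely computational reasons.

3. **Tight thresholds for randomized pricing.** We give semidefinite programming algorithms and matching hardness results for RRPO. For substitutes, randomization turns an exponential ratio into a sublinear one.

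Section 2 discusses related work and Section 3 sets up the problems. Sections 4 and 5 treat deterministic and randomized pricing. Section 6 covers semi-log demand, and Section 7 concludes. Proofs are in the electronic companion that follows the references.

## 2. Literature review

Three streams of research bear on our question.

**Randomization in robust optimization.** Delage et al. (2019) and Delage and Saif (2022) study when, and by how much, randomization improves the optimal value. Wang et al. (2024) do so for assortments, and Guan and Mišić (2023) for prices. It is known in other settings that a randomized robust solution can be easier to compute than a deterministic one (Mastin et al. 2015, Chen et al. 2017, Kawase and Sumita 2019). Our Lemma 1 is a version of the reduction to the nominal problem used in the last two papers. We determine the size of this effect in pricing, and show that it persists when the optimal values coincide.

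**Pricing under log-log demand.** Guan and Mišić give exact mixed-integer conic formulations. Cohen et al. (2017) and He and Tawarmalani (2024) study promotion planning over time. Schaller and Boyd (2025) give local methods and an instance-dependent upper bound for nominal profit maximization. At extreme prices, log-log revenue is proportional to a mixture of product distributions. Conaty et al. (2017) show that the mode of such a mixture can be approximated within the number of components, and not within any smaller power of it. Their hard instances correspond to infinite elasticities. We know of no earlier tight bounds in terms of the elasticities, even for the nominal problem.

**Approximation algorithms and hardness.** Our algorithm for substitutes builds on Gaussian threshold rounding for independent sets (Karger et al. 1998, Halperin 2002). Our general algorithm adapts the method of Makarychev and Makarychev (2014) for constraint satisfaction, recently sharpened by Makarychev (2026). Here each term can involve arbitrarily many prices and degrades gradually, so the analyses differ.

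Our reductions from unique games follow Khot et al. (2007) and rely on Mossel (2010) and Bhangale and Khot (2022). For substitutes we use the graph of Austrin et al. (2011). The constant $\pi$ in Theorem 4 has the same origin as in Nesterov (1998) and Khot and Naor (2009). The encoding of labels by linear forms in Theorem 2 appears in, for example, Briët et al. (2017).

## 3. Problem definition

### 3.1. Demand model

There are $I$ products, with prices $p_j\in[p_j^-,p_j^+]$, where $0<p_j^-<p_j^+$. Under log-log demand, the revenue is
$$\sum_{i} p_i\exp\Big(\alpha_i-\beta_i\log p_i+\sum_{j\ne i}\gamma_{ij}\log p_j\Big).$$
Let $x_j\in[-1,1]$ be the increasing affine rescaling of $\log p_j$, and let $\Delta_j=\frac12\log(p_j^+/p_j^-)$. We call $x$ the price vector. The revenue becomes
$$R(x,u)=\sum_{i=1}^I e^{b_i+a_i\cdot x},\qquad a_{ii}=(1-\beta_i)\Delta_i,\quad a_{ij}=\gamma_{ij}\Delta_j\ \ (j\neq i). \tag{1}$$
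The parameter $u=(b_i,a_i)_{i\le I}$ is an invertible affine function of $(\alpha,\beta,\gamma)$. It ranges over a compact convex uncertainty set $\mathcal U$.

An instance has *sensitivity at most $\ell$* if $\|a_i\|_1\le\ell$ for all $i$ and all $u\in\mathcal U$. Equivalently, in no model does a product's revenue vary by more than a factor $e^{2\ell}$ over the price box. For scale, the orange juice point estimates and price ranges of Guan and Mišić give $\ell\approx4.5$. The products are *substitutes* if $a_{ij}\ge0$ for all $j\ne i$ and all $u\in\mathcal U$.

### 3.2. Pricing problems

The nominal problem is to maximize $R(\cdot,u)$ for a given $u$. The two robust problems have values
$$Z_{\rm DR}=\max_{x\in[-1,1]^I}\min_{u\in\mathcal U}R(x,u),\qquad Z_{\rm RR}=\max_{X}\min_{u\in\mathcal U}\mathbb E\,R(X,u),$$
where $X$ ranges over random price vectors.

Since $R$ is convex in $x$, a price vector can be replaced by a random corner of the box with the same mean, at no loss under any $u$. Hence the nominal problem and RRPO have the same values on every price set that lies in the box and contains its corners. This includes the finite Cartesian price sets of Guan and Mišić.

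### 3.3. Approximation thresholds

We treat $\ell$ and accuracy parameters as constants. We assume that $\mathcal U$ lies in a ball of polynomial radius about the origin and that Euclidean projection onto it takes polynomial time. The latter holds for polytopes given by linear inequalities, possibly with auxiliary variables. Convex programs are solved, and real numbers represented, to sufficient precision.

An *$r$-approximation* is a polynomial-time algorithm whose output, with probability at least $2/3$, has worst-case revenue at least $1/r$ times the optimum. Algorithms for both problems may use random bits internally. The difference is that a DRPO algorithm outputs one price vector, while an RRPO algorithm outputs a finitely supported distribution.

Let $T_{\rm DR}(\ell)$ and $T_{\rm RR}(\ell)$ be the infima of the achievable $r$ over instances of sensitivity at most $\ell$. A superscript S denotes the restriction to substitutes. **All lower bounds on these thresholds assume NP ⊄ BPP.**

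## 4. Deterministic robust pricing

### 4.1. A concave relaxation

For $m\in[-1,1]$, define
$$A^\pm(m)=\cosh\ell\pm m\sinh\ell,\qquad \varphi=\frac1{2\ell}\log\frac{A^+}{A^-},\qquad \psi=\frac1{2\ell}\log(A^+A^-).$$
For a vector $m\in[-1,1]^I$, define
$$F(m,u)=\sum_i\exp\Big(b_i+\sum_j\big[a_{ij}\varphi(m_j)+|a_{ij}|\psi(m_j)\big]\Big). \tag{2}$$
Our algorithm maximizes $\min_uF(m,u)$ over $m$ and returns the prices $x_j=\varphi(m_j)$.

**Theorem 1.** *Every instance of sensitivity at most $\ell$ satisfies $Z_{\rm RR}\le Z_{\rm DR}\cosh\ell$. For every $\varepsilon>0$, the algorithm finds in polynomial time a price vector whose worst-case revenue is at least $Z_{\rm RR}/((1+\varepsilon)\cosh\ell)$.*

The proof (Section EC.1.1) uses Hölder's inequality to show that $F(m,u)$ bounds the revenue of every lottery with mean $m$. The relaxation is tractable because $F$ is concave in $m$ and convex in $u$.

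We make two comments about finite price sets. First, moving each coordinate by at most $h$ to reach a grid costs at most a factor $e^{\ell h}$. Second, if only the intercepts $b_i$ are uncertain, there is no cost at all. In that case $R$ is jointly convex in $(x,b)$, so the worst-case revenue is convex in $x$. The output can then be moved to a corner, one coordinate at a time.

### 4.2. Hardness on randomization-proof instances

**Theorem 2.** *Fix a rational $\ell>0$ and any $\varepsilon>0$. There is a family of instances of sensitivity $\ell$ with the following properties.*

*a) The products form disjoint pairs of substitutes. The elasticities are known, and the intercepts range over a polytope in $[-2\ell,2\ell]^I$.*

*b) $Z_{\rm RR}=I\cosh\ell$, and this is attained by a fair coin toss between two price vectors that do not depend on the polytope.*

*c) It is NP-hard to distinguish instances with $Z_{\rm DR}=Z_{\rm RR}$ from instances with $Z_{\rm DR}\le(1+\varepsilon)I$.*

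*These statements hold for every price set that lies in the box and contains its corners.*

In the proof (Section EC.1.2), nature shifts demand within each pair toward the more expensive product. A price vector is safe if the polytope forbids the shift that it invites. The polytope is designed so that finding a safe price vector solves a Label Cover instance.

The thresholds are nondecreasing in $\ell$, so Theorems 1 and 2 give the following.

**Corollary 1.** *For every $\ell>0$, $T_{\rm DR}(\ell)=T^{\rm S}_{\rm DR}(\ell)=\cosh\ell$.*

The lower bound survives a promise that the instance is randomization-proof. The worst-case revenue of a given price vector is the value of a convex program, so an algorithm that beat $\cosh\ell$ under this promise would decide the problem in part (c). Part (c) also shows that recognizing randomization-proofness is NP-hard, and that the factor in $Z_{\rm RR}\le Z_{\rm DR}\cosh\ell$ cannot be reduced.

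## 5. Randomized robust pricing

### 5.1. General approach

Every nominal problem in Theorem 2 splits into independent pairs, so the difficulty there comes entirely from robustness. This cannot happen for RRPO.

**Lemma 1.** *$T_{\rm RR}(\ell)$ and $T^{\rm S}_{\rm RR}(\ell)$ equal the corresponding thresholds for the nominal problem. For upper bounds, a nominal guarantee in expectation suffices.*

Applying the lemma to a simple nominal algorithm separates the two problems at every sensitivity.

**Proposition 1.** *For every $\ell>0$, $T_{\rm RR}(\ell)<\cosh\ell$.*

Note that the RRPO ratio is measured against the larger of the two optimal values. We next determine how the separation grows with $\ell$.

### 5.2. Substitutes

At a corner of the box, we say that a product is *promoted* if it has its lowest price.

**Proposition 2.** *Suppose that the products are substitutes and $\ell\ge1$. Promote each product independently with probability $1/(2\ell)$, and otherwise charge its highest price. Under every $u\in\mathcal U$, each product earns in expectation at least $1/(2e\ell)$ of its maximum revenue over the box.*

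This strategy uses nothing about $\mathcal U$ except $\ell$, yet its guarantee is exponentially better than that of any efficient deterministic method. Computation improves on it by exactly a logarithmic factor.

**Theorem 3.** *As $\ell\to\infty$, $T^{\rm S}_{\rm RR}(\ell)=\Theta(\ell/\log\ell)$.*

The algorithm (Section EC.1.7) uses a semidefinite program to make the promotions of close substitutes negatively correlated.

### 5.3. Arbitrary cross-price effects

When complements are allowed, randomization improves the ratio by a factor of order $\ell^2$.

**Theorem 4.** *As $\ell\to\infty$,*
$$\Big(\frac{\pi}{2e}-o(1)\Big)\frac{e^\ell}{\ell^2}\le T_{\rm RR}(\ell)\le\Big(\frac{\pi}{e}+o(1)\Big)\frac{e^\ell}{\ell^2}.$$
*Under the Unique Games Conjecture of Khot (2002), the upper bound is asymptotically exact.*

The algorithm (Section EC.1.8) rounds a semidefinite program with a random hyperplane. Suppose that the relaxation puts a product near its maximum revenue with a small "probability" $\delta$. Rounding then earns that product at least about $\exp(\ell^2\delta/\pi)$ times its revenue at the center of the box. The worst case is $\delta=\pi/\ell^2$, and our reduction reproduces it.

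## 6. Semi-log demand

Under semi-log demand, let $x_j\in[-1,1]$ be the affine rescaling of $p_j$ itself. Product $i$ earns $R_i=p_ie^{b_i+a_i\cdot x}$. We say that the sensitivity is at most $\ell$ if $\|\nabla_x\log R_i\|_1\le\ell$ for all $i$, $x$ and $u$. For log-log demand, this is our earlier definition.

**Proposition 3.** *Theorem 1 (with a modified algorithm) and Corollary 1 hold for semi-log demand. Fix $\kappa>1$ and restrict to instances with $p_j^+\le\kappa p_j^-$ for all $j$. Then the RRPO threshold is $\Theta(\ell/\log\ell)$ for substitutes and $\Theta(e^\ell/\ell^2)$ in general, with constants depending on $\kappa$.*

The proof (Section EC.1.9) writes the factor $p_i$ as a minimum of exponentials and lets nature choose the minimizer.

## 7. Conclusions

Comparing optimal values can understate the benefit of randomized pricing. For a firm with limited computation, the largest possible benefit can occur on an instance where that comparison shows none.

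Our lower bounds concern worst-case instances, and Theorem 2 uses a specially designed polytope. It remains open whether DRPO is equally hard for the budget uncertainty sets used by Guan and Mišić. We also leave open the leading constant in Theorem 3, and the DRPO threshold on coarse price grids with uncertain elasticities.

---

# Electronic companion

## EC.1. Omitted proofs

Throughout, $G$ is a standard normal variable, $\Phi$ is its distribution function, and $\bar\Phi=1-\Phi$. We write OPT for the optimal value of a nominal problem, and $[K]=\{1,\dots,K\}$.

### EC.1.1. Proof of Theorem 1

We have $e^{-\ell}\le A^\pm\le e^\ell$ and $1\le A^+A^-\le\cosh^2\ell$. Hence $|\varphi|\le1$ and $0\le\psi\le\ell^{-1}\log\cosh\ell$. Applying $\varphi$ coordinatewise, (2) gives
$$F(m,u)\le R(\varphi(m),u)\cosh\ell. \tag{EC.1}$$
Since $\log A^\pm=\ell(\psi\pm\varphi)$, we can also write
$$F(m,u)=\sum_ie^{b_i}\prod_jA^{\operatorname{sgn}a_{ij}}(m_j)^{|a_{ij}|/\ell}. \tag{EC.2}$$

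Let $X$ be a random price vector with mean $m$. Convexity gives $\mathbb Ee^{\pm\ell X_j}\le A^\pm(m_j)$. For each $i$, the exponents $|a_{ij}|/\ell$ sum to at most one, so Hölder's inequality gives $\mathbb ER(X,u)\le F(m,u)$. Therefore
$$Z_{\rm RR}\le\max_m\min_uF(m,u)\le Z_{\rm DR}\cosh\ell.$$

Each term of (EC.2) is a weighted geometric mean of positive affine functions of $m$, with any remaining weight on the constant 1. So $F$ and $\log F$ are concave in $m$. Since $\psi\ge0$, each exponent in (2) is convex in $u$, and hence so is $\log F$.

The Lipschitz constants of $\log F$ are polynomially bounded. The projected subgradient method for saddle points thus finds, in polynomial time, an $m$ with $\min_uF(m,u)\ge Z_{\rm RR}/(1+\varepsilon)$. By (EC.1), $\varphi(m)$ has the claimed guarantee. □

### EC.1.2. Proof of Theorem 2

A *Label Cover* instance is a bipartite graph $(V,W,E)$, with all vertices of $V$ of equal degree, and a map $\sigma_e:[K]\to[K]$ for each edge. A labeling gives each vertex $v$ a label $k_v\in[K]$. It satisfies $e=(v,w)$ if $\sigma_e(k_v)=k_w$. The *value* is the largest fraction of edges that a labeling satisfies. For every $\eta\in(0,1)$, there is a $K$ for which it is NP-hard to distinguish value 1 from value at most $\eta$ (Arora et al. 1998, Raz 1998).

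*Construction.* Call a family of vectors $z_v\in\mathbb R_+^K$, $v\in V\cup W$, *consistent* if each has coordinate sum at most one and
$$z_w(k')=\sum_{k:\,\sigma_e(k)=k'}z_v(k)\qquad\text{for all }e=(v,w)\text{ and }k'\in[K].$$
Let $J=V\times\{\pm1\}^K$. Let $Q\subseteq[-1,1]^J$ be the set of vectors $y$ with $y_{(v,\omega)}=z_v\cdot\omega$ for some consistent family.

For each $j\in J$, create two products with prices $x_j^+$ and $x_j^-$, so that $I=2|J|$. Put $s_j=(x_j^--x_j^+)/2\in[-1,1]$, and define
$$R(x,b)=\sum_{j}\big(e^{b_j^++\ell s_j}+e^{b_j^--\ell s_j}\big),$$
$$\mathcal U=\Big\{b\in[-2\ell,2\ell]^I:\ \sum_j\big[(1+y_j)b_j^++(1-y_j)b_j^-\big]\ge0\ \text{ for all }y\in Q\Big\}.$$
Linear programming duality gives a polynomial-size description of $\mathcal U$ with auxiliary variables. This proves (a).

For $y\in Q$ and $b\in\mathcal U$, the weighted AM–GM inequality gives
$$\sum_j\big[(1+y_j)e^{b_j^+}+(1-y_j)e^{b_j^-}\big]\ge I. \tag{EC.3}$$

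*The randomized value.* Toss a fair coin between $s\equiv1$ and $s\equiv-1$. By (EC.3) with $y=0$, this earns at least $I\cosh\ell$. At $b=0\in\mathcal U$, no price vector earns more. This proves (b).

*Value 1.* Take a labeling that satisfies all edges, and choose the corner with $s_{(v,\omega)}=\omega_{k_v}$. Let each $z_v$ put mass $\tanh\ell$ on $k_v$. This family is consistent, so $y=s\tanh\ell$ lies in $Q$. Since $e^{\pm\ell s_j}=(1\pm y_j)\cosh\ell$, inequality (EC.3) gives $Z_{\rm DR}\ge I\cosh\ell=Z_{\rm RR}$.

*Value at most $\eta$.* Take any consistent family. Label each $v\in V$ by a largest coordinate of $z_v$. Give each $w\in W$ the label $k'$ with probability at least $z_w(k')$. An edge $(v,w)$ is then satisfied with probability at least $\|z_v\|_\infty$. So $\mathbb E_v\|z_v\|_\infty\le\eta$, and every $y\in Q$ satisfies
$$\frac1{|J|}\sum_j|y_j|\le\mathbb E_v\|z_v\|_2\le\mathbb E_v\|z_v\|_\infty^{1/2}\le\sqrt\eta.$$

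Given any price vector, let $b_j^\pm=\ell(\sqrt\eta\mp s_j)$. The sum in the definition of $\mathcal U$ equals $2\ell\sum_j(\sqrt\eta-s_jy_j)\ge0$, so $b\in\mathcal U$. The revenue at $b$ is $Ie^{\ell\sqrt\eta}$. Choosing $\eta$ small proves (c). □

### EC.1.3. Proof of Lemma 1

When $\mathcal U$ is a single point, the best price vector in the support of an RRPO solution is at least as good as the solution. This gives one direction.

For the other, suppose that a nominal algorithm earns $\mathrm{OPT}/r$ in expectation. Its output never exceeds OPT, so it earns at least $(1-\varepsilon)\mathrm{OPT}/r$ with probability at least $\varepsilon/r$. Repetition makes the failure probability exponentially small.

Start from any $u_1\in\mathcal U$. In round $t$, run the nominal algorithm at $u_t$ to obtain $x_t$. Since $\max_xR(x,u_t)\ge Z_{\rm RR}$, we get $R(x_t,u_t)\ge(1-\varepsilon)Z_{\rm RR}/r$. Obtain $u_{t+1}$ by a projected gradient step on $f_t(u)=\log R(x_t,u)$.

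Each $f_t$ is convex, with gradient norm at most $\sqrt{I+1}$. If $\mathcal U$ has diameter $D$, the regret bound of Zinkevich (2003) for $n$ rounds is
$$\frac1n\sum_tf_t(u_t)-\min_{u\in\mathcal U}\frac1n\sum_tf_t(u)=O\big(D\sqrt{(I+1)/n}\big).$$
Polynomially many rounds make this at most $\varepsilon$. By AM–GM, the uniform distribution on $x_1,\dots,x_n$ then earns at least $e^{-\varepsilon}(1-\varepsilon)Z_{\rm RR}/r$ under every $u$. □

### EC.1.4. Proof of Proposition 1

By Lemma 1, it suffices to treat the nominal problem. Put $\nu_i=e^{b_i}$ and scale so that $\sum_i\nu_i=1$. For an optimal corner $x^*$, let
$$M_1=\sum_i\nu_i(a_i\cdot x^*),\qquad M_2=\sum_i\nu_i(a_i\cdot x^*)^2\le\ell^2.$$

A maximizer of the linear function $\sum_i\nu_i\,a_i\cdot x$ earns at least $1+M_1$. Nesterov (1998) maximizes a positive semidefinite quadratic form over the corners to within a factor $2/\pi$ in expectation. So we can find an $x$ with $\sum_i\nu_i(a_i\cdot x)^2\ge M_2/2$. As $\cosh s\ge1+s^2/2$, one of $\pm x$ earns at least $1+M_2/4$. The best of these three candidates earns $1+t$, where $t\ge\max(M_1,M_2/4)$.

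Put $c=\cosh\ell$ and $h=(\sinh\ell)/\ell<c$. The function $e^s-e^{-\ell}s^2/2$ is convex on $[-\ell,\ell]$. Bounding it by its chord gives
$$\mathrm{OPT}\le c+ht-\tfrac12e^{-\ell}(\ell^2-M_2).$$
If $t\le\ell^2/8$, then $M_2\le\ell^2/2$, and $\mathrm{OPT}/(1+t)\le\max(c-e^{-\ell}\ell^2/4,\ h)$. Otherwise $\mathrm{OPT}/(1+t)\le(8c+h\ell^2)/(8+\ell^2)$. Both bounds are below $c$ and depend only on $\ell$. □

### EC.1.5. Proof of Proposition 2

Put $L=2\ell$, and let $y_j=(1-x_j)/2$ indicate promotion. At a corner, product $i$ earns a factor depending only on $y_i$, times $e^{-D_i(y)}$, where
$$D_i(y)=\sum_{j\ne i}c_{ij}y_j,\qquad c_{ij}=2a_{ij}\ge0,\qquad\sum_{j\ne i}c_{ij}\le L.$$
The first factor takes its larger value with probability at least $1/L$. The second is independent of it, is at most 1, and has mean at least $e^{-1}$ by Jensen's inequality. □

### EC.1.6. Tools for the lower bounds in Theorems 3 and 4

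A *unique game* is a Label Cover instance in which every $\sigma_e$ is a bijection. Random vertices are drawn as endpoints of a random edge. If a string $X$ is indexed by the labels at one end of $e$, then $X^e$ denotes the same string indexed by the matching labels at the other end.

**Theorem EC.1 (Bhangale and Khot 2022).** *For every $\eta>0$, there is a $K$ for which it is NP-hard to distinguish the following unique games. Yes: some labeling satisfies all the edges at a fraction at least $1/2-\eta$ of the vertices in $V$. No: the value is at most $\eta$.*

The Unique Games Conjecture asserts the same hardness with the yes case replaced by "the value is at least $1-\eta$."

Let $\Gamma_r(m,m')=\mathbb P(\Phi(G)\le m,\ \Phi(G')\le m')$, where $G,G'$ are standard normals with correlation $r$. The influence $\mathrm{Inf}_k(f)$ is the expected variance of $f$ given all coordinates except the $k$th. Below, $(Y,X)$ consists of $K$ independent copies of a fixed pair of nonconstant binary variables. For $[0,1]$-valued functions $g$ and $f$, consider the inequalities
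$$\Gamma_{-r}(\mathbb Eg,\mathbb Ef)-\varepsilon\le\mathbb E\,g(Y)f(X)\le\Gamma_r(\mathbb Eg,\mathbb Ef)+\varepsilon. \tag{EC.4}$$

**Theorem EC.2 (Mossel 2010, Theorem 1.14 and Proposition 1.15).** *Suppose that all four outcomes of the pair have positive probability, and that its correlation is at most $r<1$ in absolute value. For every $\varepsilon>0$ there is a $\tau>0$, independent of $K$, such that (EC.4) holds whenever all influences of $f$ are at most $\tau$.*

The next lemma packages the decoding argument of Khot et al. (2007).

**Lemma EC.1.** *Fix a pair with correlation $\pm r$, where $0<r<1$, and fix $\varepsilon>0$. For all small enough $\eta$, the following holds in every unique game of value at most $\eta$. Attach a $[0,1]$-valued function to each vertex on one side. At each vertex on the other side, let $f(X)$ be the average, over its edges $e$, of the neighbor's function at $X^e$. Then, at all but an $\varepsilon$ fraction of these vertices, (EC.4) holds for every $g$.*

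*Proof.* Let $N$ be the averaging operator that resamples each coordinate independently with probability $\zeta$. In the orthonormal product bases,
$$\mathbb E\,g(Y)f(X)=\sum_S(\pm r)^{|S|}\hat g(S)\hat f(S),$$
and $N$ multiplies $\hat f(S)$ by $(1-\zeta)^{|S|}$. Replacing $f$ by $N^2f$ therefore changes the expectation by at most $2\zeta\max_ddr^d$. Choose $\zeta$ so that this is at most $\varepsilon/2$.

Absorb one application of $N$ into the law of the pair. This keeps the marginals, reduces the absolute correlation, and makes all four outcomes possible. Theorem EC.2, with $\varepsilon/2$, now gives a $\tau$ such that (EC.4) holds whenever all influences of $Nf$ are at most $\tau$.

Call a vertex *bad* if $\mathrm{Inf}_k(Nf)>\tau$ for some $k$, and label it with such a $k$. Influences are convex and at most one. So along at least a $\tau/2$ fraction of its edges, the matching label has influence at least $\tau/2$ in the neighbor's smoothed function.

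The influences of a smoothed function sum to at most $\max_dd(1-\zeta)^{2d}\le1/\zeta$. Each neighbor thus has at most $2/(\zeta\tau)$ labels of influence at least $\tau/2$, and we choose one at random. In expectation, this labeling satisfies at least a $\zeta\tau^2/4$ fraction of the edges at each bad vertex. Hence $\eta\le\varepsilon\zeta\tau^2/4$ suffices. □

### EC.1.7. Proof of Theorem 3

By Lemma 1, we may work with the nominal problem. We take $\ell$ large.

**Upper bound.** We use the notation of Section EC.1.5. Let $\nu_i$ be the revenue of product $i$ when it alone is promoted, and let $R_0$ be the total revenue with no promotions. Then $\mathrm{OPT}\le R_0+B$, where
$$B=\max_{y\in\{0,1\}^I}\sum_i\nu_iy_ie^{-D_i(y)}.$$

*Step 1: light sets.* Call a set $S$ of products *light* if $\sum_{j\in S\setminus\{i\}}c_{ij}\le1$ for all $i\in S$. We claim that some light set has $\sum_{i\in S}\nu_i\ge B/4$.

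Take a $y$ attaining $B$. Draw $\theta$ uniformly from $[0,1]$, and keep each promotion independently with probability $\theta$. Let $S$ consist of the kept products whose new $D_i$ is at most one. This set is light. By Markov's inequality, a promoted product with $D_i(y)=D$ lies in $S$ with probability at least
$$\int_0^1\theta(1-\theta D)^+d\theta=\begin{cases}1/2-D/3,&D\le1,\\ 1/(6D^2),&D\ge1.\end{cases}$$
Both expressions are at least $e^{-D}/4$, which proves the claim.

*Step 2: relaxation.* Maximize $\sum_i\nu_i\delta_i$ over vectors $\delta$ and symmetric matrices $M$ subject to
$$M\succeq\delta\delta^\top,\qquad M_{ii}=\delta_i,\qquad M_{ij}\ge0,\qquad\sum_{j\ne i}c_{ij}M_{ij}\le\delta_i.$$
These constraints force $\delta_i\in[0,1]$. The indicator $\delta$ of a light set is feasible with $M=\delta\delta^\top$, so the optimal value is at least $B/4$.

Put $\lambda=\log L$ and $H=\{i:\delta_i\ge1/\lambda\}$. The independent promotions of Proposition 2 earn at least
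$$\frac1{eL}\sum_i\nu_i\ge\frac\lambda{eL}\sum_{i\notin H}\nu_i\delta_i. \tag{EC.5}$$

*Step 3: rounding on $H$.* Draw jointly normal standard variables $(G_i)_{i\in H}$ with correlations
$$r_{ij}=\frac{M_{ij}-\delta_i\delta_j}{2\sqrt{\delta_i\delta_j}}\qquad(i\ne j).$$
The same formula on all pairs defines a positive semidefinite matrix with diagonal at most $1/2$. So these variables exist, and $|r_{ij}|\le1/2$.

Define $t$ by $\bar\Phi(t)=q:=\lambda/L$. For large $L$, we have $t^2\ge\lambda$. Promote $i\in H$ if $G_i\ge t$ and an independent coin with success probability $\delta_i/10$ succeeds.

Fix $i\in H$, and put $q_j=\mathbb P(G_j\ge t\mid G_i\ge t)$ for $j\in H\setminus\{i\}$. We use the bound $\bar\Phi(t')\le qe^{-(t'^2-t^2)/2}$, valid for $t'\ge t$. There are two cases.

- Suppose $M_{ij}\le\delta_i\delta_j/2$. Then $r_{ij}\le-\sqrt{\delta_i\delta_j}/4$, so
$$q_j\le\bar\Phi\big((1+|r_{ij}|)t\big)\le qe^{-|r_{ij}|t^2}\le qe^{-\sqrt{\lambda\delta_j}/4}.$$
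Since $z^2e^{-z/4}\le9$ for $z\ge0$, we get $\delta_jq_j\le9/L$.

- Suppose $M_{ij}>\delta_i\delta_j/2$. Then $M_{ij}>\delta_i/(2\lambda)$, so the $c_{ij}$ of all such $j$ sum to at most $2\lambda$. Since $G_i+G_j$ has variance at most 3, we get $q_j\le\bar\Phi(2t/\sqrt3)/q\le L^{-1/6}$.

For large $L$, it follows that
$$\mathbb E[D_i\mid y_i=1]=\frac1{10}\sum_{j\in H\setminus\{i\}}c_{ij}\delta_jq_j\le\frac{9+2\lambda L^{-1/6}}{10}\le1.$$
By Jensen's inequality, the rounding earns at least $\frac{\lambda}{10eL}\sum_{i\in H}\nu_i\delta_i$ in expectation. Combining this with (EC.5) and $R_0$, the best of the three strategies has ratio at most $1+44eL/\lambda$.

**Lower bound.** Put $r=1/\log\ell$ and $\delta=r/(1+r)$. Let the binary pair equal $(1,0)$ and $(0,1)$ with probability $\delta$ each, and $(0,0)$ otherwise. Its correlation is $-r$.

Given a unique game, create one product for each element of $V\times\{0,1\}^K$. Draw an ordered pair of products as follows. Choose a random $w\in W$, two independent edges $e=(v,w)$ and $e'=(v',w)$, and strings $(Y,X)$. Output $(v,Y^e)$ and $(v',X^{e'})$.

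Let $P$ be the law of this pair and $\nu$ its marginal. Define
$$R(y)=\sum_i\nu_i\,e^{-\ell(1-y_i)-C_i(y)},\qquad C_i(y)=\ell\sum_j\frac{P_{ij}}{\nu_i}y_j.$$
In the coordinates $x=1-2y$, this is a substitutes instance of sensitivity at most $\ell$.

*Yes case.* Promote $(v,Y)$ if all edges at $v$ are satisfied and $Y_{k_v}=1$. Two promoted products are never drawn together, as this would require $Y_{k_w}=X_{k_w}=1$. So $C_i=0$ for every promoted product, and $\mathrm{OPT}\ge(1/2-\eta)\delta=\Omega(1/\log\ell)$.

*No case.* We first claim that, with $c_0=e^{-8}/4$,
$$\Gamma_{-r}(m,m)\ge c_0(m^2-\ell^{-2})\qquad\text{for all }m\in[0,1].$$
We may assume $m\ge1/\ell$. For $r\le1/2$, the normal density with correlation $-r$ at $(g,g')$ is at least $e^{-r(g^2+g'^2)}$ times the independent density. Also, $G^2>2\log(4/m)$ with probability at most $m/2$. Hence
$$\Gamma_{-r}(m,m)\ge\Big(\frac m2e^{-2r\log(4\ell)}\Big)^2\ge c_0m^2,$$
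which proves the claim.

Now let $S$ be any set of products. Apply Lemma EC.1 to its indicator functions on $V$, with $\varepsilon=c_0\ell^{-2}$. The averages $f_w$ satisfy
$$P(S\times S)=\mathbb E_w\mathbb E\,f_w(Y)f_w(X),\qquad\mathbb E_w\mathbb Ef_w=\nu(S).$$
The claim and Jensen's inequality give
$$P(S\times S)\ge c_0\big(\nu(S)^2-\ell^{-2}\big)-2\varepsilon\ge c_0\big(\nu(S)^2-4\ell^{-2}\big). \tag{EC.6}$$

Fix a corner $y$, and let $S_d$ be the set of promoted products with $C_i(y)\le d$. Then $P(S_d\times S_d)\le\nu(S_d)d/\ell$. With (EC.6), this gives $\nu(S_d)\le(2+d/c_0)/\ell$. Consequently,
$$R(y)\le e^{-\ell}+\sum_{d\ge1}e^{1-d}\nu(S_d)=O(1/\ell).$$
The two cases differ by a factor $\Omega(\ell/\log\ell)$, and Theorem EC.1 completes the proof. □

### EC.1.8. Proof of Theorem 4

We again work with the nominal problem. If $G'$ is standard normal with correlation $r$ to $G$, then $\mathbb E[\operatorname{sgn}G'\mid G]=h_r(G)$, where
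$$h_r(g)=2\Phi\big(rg/\sqrt{1-r^2}\big)-1.$$

**Upper bound.** Put $\nu_i=e^{b_i}$ and $\ell'=\ell-3\log\ell$. Maximize $\sum_i\nu_i\|z_i\|^2$ over unit vectors $\xi_j$ and vectors $z_i$ subject to
$$\|z_i\|^2\le1,\qquad|z_i\cdot\xi_j|\le\|z_i\|^2,\qquad\sum_ja_{ij}\,z_i\cdot\xi_j\ge\ell'\|z_i\|^2.$$
This is a semidefinite program; call its value $B$. A corner $x$ gives the one-dimensional solution $\xi_j=x_j$, $z_i=\mathbf 1\{a_i\cdot x\ge\ell'\}$. Hence
$$\mathrm{OPT}\le e^\ell\Big(B+\ell^{-3}\sum_i\nu_i\Big). \tag{EC.7}$$

Set $X_j=\operatorname{sgn}(\mathbf g\cdot\xi_j)$ for a standard Gaussian vector $\mathbf g$. Since $\mathbb EX=0$, the expected revenue is at least $\sum_i\nu_i$. By (EC.7), it suffices to prove, uniformly in $i$, that
$$\mathbb Ee^{a_i\cdot X}\ge(1-o(1))\frac e\pi\ell^2\|z_i\|^2. \tag{EC.8}$$

Let $\delta=\|z_i\|^2>0$, $\delta_0=8\ell^{-2}\log\ell$ and $\delta'=\min(\delta,\delta_0)$. With an independent standard normal $G''$, put
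$$G=\frac{\sqrt{\delta'}}{\delta}\,\mathbf g\cdot z_i+\sqrt{1-\delta'/\delta}\;G''.$$
This variable is standard normal. Its correlations $r_j$ with $\mathbf g\cdot\xi_j$ satisfy $|r_j|\le\sqrt{\delta'}$ and $\sum_ja_{ij}r_j\ge\ell'\sqrt{\delta'}$. Define $\sigma=\sqrt{2/\pi}\sum_ja_{ij}r_j$. Then
$$\sigma^2/2\ge\ell'^2\delta'/\pi,\qquad0\le\sigma\le\sqrt{8\log\ell}.$$

For $|r|\le1/2$, Taylor's theorem gives
$$h_r(g)=\sqrt{2/\pi}\,rg+O\big(|r|^3(|g|+|g|^3)\big).$$
So on the event $|G|\le\log\ell$, we have $\mathbb E[a_i\cdot X\mid G]=\sigma G+o(1)$, the error being $O(\ell\delta_0^{3/2}\log^3\ell)$. The conditional Jensen inequality gives
$$\mathbb Ee^{a_i\cdot X}\ge(1-o(1))\,e^{\sigma^2/2}\,\mathbb P(|G+\sigma|\le\log\ell)\ge(1-o(1))\,e^{\ell'^2\delta'/\pi}.$$
If $\delta'=\delta$, then (EC.8) follows from $e^s\ge es$. If $\delta'=\delta_0$, the last exponential is at least $\ell^2$ for large $\ell$, since $8/\pi>2$. This also gives (EC.8).

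**Lower bound.** Put $\delta=\pi/\ell^2$. Let the binary pair equal $(1,+1)$, $(0,+1)$ and $(0,-1)$ with probabilities $\delta$, $1/2-\delta$ and $1/2$. Its second variable is uniform, and its correlation is $r=\sqrt{\delta/(1-\delta)}$. Fix $\varepsilon>0$.

Given a unique game, create one product for each $w\in W$ and each antipodal pair in $\{\pm1\}^K$. These products have constant revenues that total $\varepsilon$. Their prices specify arbitrary odd functions $f_w:\{\pm1\}^K\to[-1,1]$. For $v\in V$, put
$$f_v(X)=\mathbb E_{e=(v,w)}f_w(X^e),\qquad S_v(Y)=\mathbb E[f_v(X)\mid Y].$$
Each $S_v(Y)$ is a linear form in the prices whose coefficients have absolute sum at most one. For each $(v,Y)$, add a product with revenue $\mathbb P(v)\mathbb P(Y)e^{\ell S_v(Y)}$. The instance has sensitivity at most $\ell$, and its revenue is $\varepsilon+\mathbb Ee^{\ell S_v(Y)}$.

*Yes case.* Take $f_w(X)=X_{k_w}$. If a fraction $\eta_v$ of the edges at $v$ is violated and $Y_{k_v}=1$, then $S_v(Y)\ge1-2\eta_v$. In the yes case of Theorem EC.1, this gives $\mathrm{OPT}\ge(1/2-\eta)\delta e^\ell$. If the game has value at least $1-\eta$, Jensen's inequality gives $\mathrm{OPT}\ge\delta e^{\ell(1-2\eta)}$.

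*No case.* Apply Lemma EC.1 to the functions $(1+f_w)/2$, all of which have mean $1/2$. For all but an $\varepsilon$ fraction of $v$, and every $[0,1]$-valued $g$,
$$\mathbb E[gS_v]\le2\Gamma_r(\mathbb Eg,\tfrac12)-\mathbb Eg+2\varepsilon=\mathbb E\big[\mathbf 1\{\bar\Phi(G)\le\mathbb Eg\}\,h_r(G)\big]+2\varepsilon.$$
Take $g=\mathbf 1\{S_v>\theta\}$ and subtract $\theta\,\mathbb Eg$. For every $\theta$, this gives
$$\mathbb E(S_v-\theta)^+\le\mathbb E(h_r(G)-\theta)^++2\varepsilon.$$
Both $S_v$ and $h_r(G)$ have mean zero and take values in $[-1,1]$, where
$$e^{\ell s}=e^{-\ell}\big(1+\ell(s+1)\big)+\ell^2\int_{-1}^1e^{\ell\theta}(s-\theta)^+d\theta.$$
The exceptional vertices contribute at most $\varepsilon e^\ell$. Therefore
$$\mathrm{OPT}\le\mathbb Ee^{\ell h_r(G)}+O(\varepsilon\ell e^\ell).$$

Finally, $h_r$ is odd and $|h_r(g)|\le\sqrt{2/\pi}\,r|g|/\sqrt{1-r^2}$. Hence
$$\mathbb Ee^{\ell h_r(G)}=\mathbb E\cosh(\ell h_r(G))\le\exp\Big(\frac{\ell^2r^2}{\pi(1-r^2)}\Big)=e^{1/(1-2\delta)}.$$
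For each fixed $\ell$, we may take $\varepsilon$ and $\eta$ arbitrarily small. Thus $T_{\rm RR}(\ell)\ge\frac12\delta\,e^{\ell-1/(1-2\delta)}$, and the Unique Games Conjecture removes the factor $\frac12$. □

### EC.1.9. Proof of Proposition 3

For $p_i\in[p_i^-,p_i^+]$, we have
$$p_i=\min_{\lambda_i\in[1/p_i^+,\,1/p_i^-]}\exp(\lambda_ip_i-1-\log\lambda_i).$$
Hence $R(x,u)=\min_\lambda\tilde R(x,u,\lambda)$, where $\tilde R$ has the form (1). The slope vector of its $i$th term is $\nabla_x\log R_i$ at $p_i=1/\lambda_i$, so it has 1-norm at most $\ell$. The slopes are affine in $(u,\lambda)$, and the intercepts are convex in $(u,\lambda)$.

The proof of Theorem 1 therefore applies to $\tilde R$, with $(u,\lambda)$ as the uncertain parameter. Passing from $R$ to $\tilde R$ leaves the worst-case revenue of each price vector unchanged and can only increase $Z_{\rm RR}$. This proves Theorem 1 for semi-log demand.

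For RRPO, fix $\lambda_i=1/p_i^+$. Then $R\le\tilde R\le\kappa R$, and the cross-price coefficients are unchanged. Running the algorithms of Theorems 3 and 4 on $\tilde R$ loses at most an additional factor $\kappa$.

For the lower bounds, take any of our hard instances with sensitivity at most $\ell-\varepsilon$. Use its coefficients $(b_i,a_i)$ in a semi-log model with prices in $[1,1+\varepsilon]$. This multiplies each product's revenue by a factor in $[1,1+\varepsilon]$ and increases the sensitivity by at most $\varepsilon/2$. Letting $\varepsilon\to0$ transfers all the lower bounds. □
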